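# Borel summation of the short time expansion for the Kardar–Parisi–Zhang equation, complex viscosity and the replica method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the short time expansion of the one-point moment generating function $\mathbb E\,e^{sH(t)}$ of the KPZ equation on the line is Borel summable for every complex $s$, and that its Borel sum is the exact answer at every time. This holds for the droplet, flat and stationary initial conditions, and for Brownian initial data with up to twice the stationary diffusivity. The coefficients are polynomials in $s$ fixed by the integer moments, so a perturbative form of the replica method recovers the law of the height. In the stationary case we also sum the multi-time correlation functions, smeared in space with Gaussian test functions. The main tool is a continuation of the stationary equation to complex viscosity. Only the droplet case uses an exact solution.

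## 1. Introduction and main results

### 1.1 Overview

By scaling, expanding the KPZ equation at short time is the same as expanding it in its coupling constant. Krajenbrink, Le Doussal and Prolhac [1] carried this expansion to high order for droplet initial data. They found numerically that it behaves like an asymptotic series. Yet by summing part of it, assuming that its structure survives non-perturbatively, they recovered the large deviations at long time. Their work raises the question of whether the perturbation series determines the solution.

The replica method meets a related problem. The integer moments of $e^{H}$ are given by the delta Bose gas, but they grow like $e^{n^3t/12}$, too fast for Carleman's criterion. The replica derivations [2] of the droplet distribution are therefore not proofs. The rigorous derivations pass through solvable discretizations [3, 4].

We show that, for the three standard initial conditions, the series does determine the one-point law at all times.

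Earlier rigorous results at short time include the large deviation principle and its rate function [5]. Borel summability is classical for equilibrium field theories such as $\phi^4_2$ [6], and it is known for some finite-dimensional diffusions [7]. SPDE methods have shown that the $\phi^4_2$ series is asymptotic [8]. We know of no earlier summability theorem for these KPZ observables.

Our starting point is that the generator of the stochastic Burgers equation is the viscosity times a symmetric operator, plus an antisymmetric operator. This splitting is familiar from resolvent estimates [9, 10]. We use it to make the viscosity complex. A dilation then converts complex viscosity into complex coupling, as in Symanzik's scaling argument for the anharmonic oscillator [11]. The coupling scales as the viscosity to the power $-3/2$. A half-plane of viscosities therefore gives a sector of couplings wider than a half-plane, which is what Borel summation needs.

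### 1.2 The model: KPZ equation and initial conditions

Let $\xi$ be space-time white noise, and let $h=\log Z$, where $Z$ is the Itô solution of

$$\partial_tZ=\partial_x^2Z+\sqrt2\,\xi Z,\qquad x\in\mathbb R. \tag{1}$$

We consider two kinds of initial data.

1. **Droplet.** Here $Z(\cdot,0)=\delta_0$, and we set $H(t)=h(0,t)+\log\sqrt{4\pi t}$.
2. **Brownian with diffusivity $D$.** Here $h(x,0)=\sqrt D\,B(x)$, with $B$ an independent two-sided Brownian motion and $B(0)=0$. We set $H(t)=h(0,t)$. The case $D=0$ is flat and $D=1$ is stationary.

In [1] the term $t/12$ is added to $H$. This changes the coefficients below but not their summability. The expansion parameter is $g=\sqrt t$.

### 1.3 Aim and main results

We call a function $f$ on $(0,\infty)$ the *Borel sum* of $\sum a_kg^k$ if it extends holomorphically to a sector $|\arg g|<\pi/2+\delta$ in which, for every $R$,

$$\Big|f(g)-\sum_{k<n}a_kg^k\Big|\le C_R^{\,n+1}\,n!\,|g|^n\qquad(n\ge0,\ |g|\le R). \tag{2}$$

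By the Watson–Nevanlinna theorem [12], the series $\mathcal B(\zeta)=\sum a_k\zeta^k/k!$ then converges near $0$ and continues analytically along $\mathbb R_+$. Moreover,

$$f(g)=\int_0^\infty e^{-u}\,\mathcal B(gu)\,du\qquad\text{for every }g>0. \tag{3}$$

**Theorem 1.** *Take droplet initial data, or Brownian initial data with $0\le D\le2$. There are polynomials $P_k$ of degree at most $2k$ such that, for every $s\in\mathbb C$, the function $\mathbb E\,e^{sH(t)}$ is the Borel sum of $\sum_kP_k(s)g^k$. The estimates (2) are locally uniform in $s$. Hence every moment and every cumulant of $H(t)$ is the Borel sum of its short time expansion.*

For a nonnegative integer $n$, the number $P_k(n)$ is the $k$-th perturbative coefficient of $\mathbb E\,e^{nH}$, which is an $n$-particle quantity. The values at $n=0,\dots,2k$ determine $P_k$. The following replica prescription is therefore valid:

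1. Expand the integer moments in $g$.
2. Interpolate each order polynomially in $n$.
3. Set $n=ik$ and apply (3).

The result is the characteristic function of $H(t)$, for all $t>0$.

**Theorem 2.** *Take stationary initial data. Fix finitely many $s_j\in\mathbb C$, $\tau_j>0$, $\tau_i'\ge0$, and functions $\varphi_i$, each a polynomial times a Gaussian of arbitrary centre and width. Then*

$$\mathbb E\Big[\prod_je^{s_jh(0,t\tau_j)}\prod_i\int\varphi_i(x)\,h(\sqrt t\,x,t\tau_i')\,dx\Big] \tag{4}$$

*is the Borel sum of its expansion in $g$, and is holomorphic for $|\arg g|<3\pi/4$.*

To state the continuation in the viscosity, fix $\lambda>0$. For $\nu>0$, let $h^\nu$ be the Cole–Hopf solution of

$$\partial_\tau h=\nu\,\partial_x^2h+\lambda(\partial_xh)^2+\sqrt{2\nu}\,\xi,\qquad h(\cdot,0)=B, \tag{5}$$

and put $\bar h^\nu=h^\nu-\mathbb Eh^\nu$.

**Theorem 3.** *Let $X^\nu=\sum_j\int\bar h^\nu(x,\tau_j)\,m_j(dx)$ be a finite sum, where the $m_j$ are finite real signed measures with finite first moment. Let $\Lambda$ be a square integrable function of $B$. Then $\nu\mapsto\mathbb E[\Lambda e^{iX^\nu}]$ extends holomorphically to $\operatorname{Re}\nu>0$, where its modulus is at most $\|\Lambda\|_2$.*

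Section 2 reduces summability to a growth bound at complex coupling. Section 3 proves Theorems 2 and 3. Sections 4 and 5 prove the two cases of Theorem 1.

### 1.4 Known results used in the proofs

Let $Z_\beta$ solve (1) with $\xi$ replaced by $\beta\xi$ and, in the Brownian case, $B$ replaced by $\beta B$.

**(a) Scaling.** For Brownian data, $Z_\beta(\ell x,\ell^2\tau)$ and $Z_{\beta\sqrt\ell}(x,\tau)$ have the same law as fields. For droplet data the same holds up to a factor $\ell$. Also $h^\nu(x,\tau)=\frac\nu\lambda\log Z_{\lambda/\nu}(x,\nu\tau)$ with $D=1$. Hence, for stationary data,

$$h(\sqrt t\,x,t\tau)\overset{d}{=}\frac\lambda\nu\,h^\nu(\sqrt\nu\,x,\tau),\qquad g=\lambda^2\nu^{-3/2}. \tag{6}$$

**(b) The propagator** [13, 14]. It equals $p_\tau(x-y)Y_\beta(x,y,\tau)$, where $p$ is the heat kernel.

- We have $Y_\beta=1+\sum_{n\ge1}\beta^nI_n$, with $I_n$ in the $n$-th Wiener chaos and $\|I_n\|_2\le C^n$.
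- The field $Y_\beta$ is stationary in each space variable.
- Its moments of all real orders are bounded, locally uniformly in $\beta\in\mathbb R$ and $\tau>0$.
- The propagator is totally positive, and its law is invariant under time reversal.

**(c) Invariance** [15]. For each $w\in\mathbb R$, the law of $\beta B(x)+wx$ is invariant for $\log Z_\beta$, up to an additive constant.

**(d) Galerkin approximation** [16, 17]. On a circle, the stationary spectral Galerkin approximations of the stochastic Burgers equation converge in law to the derivative of the Cole–Hopf solution.

**(e) Droplet formula** [3, 18]. With $\{\mathbf a_i\}$ the Airy point process and $\tilde H=H+t/12$,

$$Q(g,v):=\mathbb E\exp\Big(-\frac{e^{v+\tilde H}}{\sqrt{4\pi}\,g}\Big)=\mathbb E\prod_i\frac1{1+e^{v+g^{2/3}\mathbf a_i}}. \tag{7}$$

**(f) The two-constants theorem.** Suppose a holomorphic function is bounded by $M$ in a domain and by $m$ on a segment $J$, which is a slit or part of the boundary. Then it is bounded by $m^\theta M^{1-\theta}$ at every point from which $J$ has harmonic measure at least $\theta$.

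Constants $c,C>0$ may change from line to line.

## 2. A summability criterion and the expansion at real coupling

Consider the following properties of a function $f$ on $(0,\infty)$.

**(G)** For each small $r$ there is a function $f_r$, holomorphic in $|g|<r$, with $|f_r|\le C$ there and $|f-f_r|\le Ce^{-c/r}$ on $(0,r)$.

**(A)** The function $f$ extends holomorphically to a sector $|\arg g|<\pi/2+\delta_0$, and

$$\limsup_{g\to0,\ |\arg g|\le\pi/2+\delta}|g|\log^+|f(g)|=o(\delta)\qquad(\delta\downarrow0).$$

**Lemma 4.** *If (G) and (A) hold, then $f$ is a Borel sum. Its coefficients are the limits of the Taylor coefficients of $f_r$ along $r=2^{-j}r_0$, for a fixed small $r_0$.*

The proof is in Appendix A. Propagating an expansion from a ray to a sector in this way is an idea found in [19].

We now verify (G) for Theorems 1 and 2. In the Brownian case set

$$W_\beta(x,\tau)=\frac{Z_\beta(x,\tau)}{Z_\beta(x,0)}=\int p_\tau(x-y)\,Y_\beta(x,y,\tau)\,e^{\beta\sqrt D(B(y)-B(x))}\,dy .$$

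In the droplet case set $W_\beta(0,1)=Y_\beta(0,0,1)$. In both cases $H(t)$ has the law of $\log W_\beta(0,1)$ with $\beta^2=g$. By (b) and Jensen's inequality, the real moments of $W_\beta$ are bounded for bounded real $\beta$.

These formulas also define $W_\beta$ for small complex $\beta$. Let $\kappa$ be small and $p=\kappa^2/r\ge1$. Hypercontractivity gives

$$\Big\|\sup_{|\beta|^2\le r}|Y_\beta-1|\Big\|_{2p}\le\sum_{n\ge1}(C\sqrt{2pr})^n\le C\kappa .$$

A Gaussian computation gives $\|e^{\sqrt{rD}|B(y)|}-1\|_{2p}\le C\kappa e^{C|y|}$. Together these yield $\|\sup_{|\beta|^2\le r}|W_\beta-1|\|_p\le C\kappa$. Fix $\kappa$ so that this is at most $1/4$. Then the event

$$\mathcal E_r=\Big\{\sup_{|\beta|^2\le r}|W_\beta-1|\le\tfrac12\Big\}$$

has probability at least $1-2^{-\kappa^2/r}$.

The function $\mathbb E[W_\beta^s;\mathcal E_r]$ is bounded and holomorphic for $|\beta|^2<r$. It is even in $\beta$, by the symmetry $(\xi,B)\to(-\xi,-B)$. We take it as $f_r(\beta^2)$, and the Cauchy–Schwarz inequality gives (G). Its $k$-th Taylor coefficient tends to

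$$P_k(s)=\mathbb E\big[\text{coefficient of }\beta^{2k}\text{ in }W_\beta^s\big],$$

which is a polynomial of degree at most $2k$.

For (4), write $\log Z_\beta(x,\tau)=\log W_\beta(x,\tau)+\beta B(x)$. At fixed integration points $x_i$, restrict to the intersection of the finitely many corresponding events $\mathcal E_r$. The resulting bounds grow polynomially in the $x_i$, so they can be integrated against the $\varphi_i$.

It remains to prove (A) in each case. All bounds below are locally uniform in $s$ and in the $s_j$.

## 3. Complex viscosity and the stationary initial condition

### 3.1 Proof of Theorem 3

Consider functions on $(0,\infty)$ that extend holomorphically to $\operatorname{Re}\nu>0$ with a given bound. By Montel's theorem, this class is closed under pointwise limits on $(0,\infty)$. All approximations therefore need to converge only at real viscosity. In particular, we may assume that $\Lambda$ is a bounded continuous function of finitely many integrals $\int\phi\,dB$ with $\phi\in C_c^\infty$.

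On a circle, let $\Pi$ project onto the trigonometric polynomials of a given degree. The Galerkin equation on this finite-dimensional space is

$$du=\nu\,\partial_x^2u\,d\tau+\lambda\,\Pi\partial_x(u^2)\,d\tau+\sqrt{2\nu}\,\Pi\partial_x\,dW .$$

We start it from the standard Gaussian measure and work in $L^2$ of that measure.

The linear part has generator $\nu S$, where $S\le0$ is self-adjoint. The vector field $\lambda\Pi\partial_x(u^2)$ is divergence free and preserves $\int u^2$. Its flow therefore acts by a unitary group $U_\tau$, which does not depend on $\nu$. The operators

$$\big(e^{\nu\tau S/n}\,U_{\tau/n}\big)^n$$

are thus contractions, holomorphic in $\operatorname{Re}\nu>0$.

For $\nu>0$ these operators describe the splitting scheme for the Galerkin equation. The scheme converges in probability as $n\to\infty$, because the noise is additive, the drift is locally Lipschitz and there is no explosion. Multiplication by $e^{iu(\phi)}$ is unitary for real $\phi$. The Markov property now gives the assertion for

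$$\mathbb E\Big[\Lambda(u_0)\exp\Big(i\sum_ju_{\tau_j}(\phi_j)\Big)\Big].$$

We remove the Galerkin cutoff using (d). The conserved mean of $u$ only produces a Galilean shift. We then let the length of the circle tend to infinity. Coupling by periodization of $\xi$ and $dB$, the chaos expansion shows that the solutions of the heat equation converge in $L^2$ at each point. Their logarithmic increments are Brownian, hence uniformly integrable.

This proves the theorem when $m_j=\phi_j'\,dx$ with $\phi_j\in C_c^\infty$. By (c) and approximation, it follows whenever each $m_j$ has total mass zero.

Finally, the ergodic theorem in the space variable and the identity $h^\nu(0,0)=0$ give

$$\bar h^\nu(0,\tau)=\lim_{R\to\infty}\frac1R\int_0^R\big[h^\nu(0,\tau)-h^\nu(y,\tau)+h^\nu(y,0)-h^\nu(0,0)\big]\,dy .$$

The right side involves only measures of mass zero, so the general case follows. ∎

### 3.2 Unbounded observables and proof of Theorem 2

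Let $\mathcal O^\nu$ be the random variable inside (4), with $h(\sqrt t\,x,t\tau)$ replaced by $\frac\lambda\nu h^\nu(\sqrt\nu\,x,\tau)$.

**Proposition 5.** *The function $\mathbb E[\Lambda\mathcal O^\nu]$ extends holomorphically to $\operatorname{Re}\nu>0$. On compact sets it is bounded by $C\|\Lambda\|_2$, uniformly for $0<\lambda\le\lambda_0$, where $\lambda_0$ is arbitrary.*

*Proof.* By (a) and (c), $\frac\lambda\nu\mathbb Eh^\nu(x,\tau)=-c_0\lambda^4\nu^{-3}\tau$ for a constant $c_0$. Introduce a second parameter $\mu$, and define $\mathcal O^{\nu,\mu}$ using the field

$$\frac\lambda\mu\,\bar h^\nu(\sqrt\mu\,x,\tau)-c_0\lambda^4\mu^{-3}\tau .$$

Move the dilation onto the test functions. They become $\mu^{-1/2}\varphi_i(y/\sqrt\mu)$, and they keep Gaussian decay for all $\operatorname{Re}\mu>0$.

Fix such a $\mu$. Separating real and imaginary parts of the test functions gives $\mathcal O^{\nu,\mu}=\Phi(\lambda\mathbf X^\nu)$. Here $\mathbf X^\nu\in\mathbb R^d$ is a vector of functionals as in Theorem 3, and $\Phi$ is a polynomial times the exponential of a linear form.

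Take a smooth partition of unity $(\chi_{\mathbf n})$ formed by the $\mathbb Z^d$-translates of one bump function. By Fourier inversion and Theorem 3,

$$F_{\mathbf n}(\nu)=\mathbb E\big[\Lambda\,(\Phi\chi_{\mathbf n})(\lambda\mathbf X^\nu)\big]$$

extends to the half-plane and is bounded there by $Ce^{C|\mathbf n|}\|\Lambda\|_2$.

For $\nu\in[1,2]$, the moment bounds of Section 2 give $\mathbb Ee^{A|\lambda\bar h^\nu(x,\tau)|}\le C_Ae^{C_A|x|}$. By Jensen's inequality, $\lambda\mathbf X^\nu$ has bounded exponential moments of every order. Hence $|F_{\mathbf n}|\le C_Ae^{-A|\mathbf n|}\|\Lambda\|_2$ on $[1,2]$, for every $A$. By (f), the series $F(\nu,\mu)=\sum F_{\mathbf n}(\nu)$ converges locally uniformly in the half-plane. Its bound $C\|\Lambda\|_2$ is locally uniform in $\mu$ as well.

For real $\nu$, the function $F$ is holomorphic in $\mu$. Vitali's theorem makes $F(\cdot,\mu)$ continuous in $\mu$. Its integral over a small closed curve in $\mu$ vanishes for real $\nu$, and hence for all $\nu$. Thus $F$ is jointly holomorphic, and $F(\nu,\nu)$ is the required extension. ∎

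Take $\Lambda=1$. By (6), the function (4) equals $\mathbb E\,\mathcal O^\nu$ at $g=\lambda^2\nu^{-3/2}$, so it is holomorphic for $|\arg g|<3\pi/4$. Choosing $|\nu|=1$ and $\lambda=|g|^{1/2}$ shows that it is bounded near $0$ in closed subsectors. This gives (A) and proves Theorem 2.

## 4. Flat initial condition and Brownian data of general diffusivity

For $D\ne1$ the initial law is singular with respect to the stationary one. We expand it as a series of square integrable functionals $\Lambda$. Each term can be continued in $\nu$ by Proposition 5, and we show that it is small enough at real $\nu$ for the continued series to converge.

### 4.1 Reduction to a finite window

For real $\nu$ put

$$\beta=\lambda/\nu,\qquad \varrho(y)=p_\nu(y)Y_\beta(0,y,\nu),\qquad \mathcal Z(b)=\int\varrho(y)e^{\beta b(y)}dy .$$

By (a), the function $f(g)=\mathbb Ee^{sH(t)}$ satisfies $f(\lambda^2\nu^{-3/2})=\mathbb E\,\mathcal Z(\sqrt DB)^s$.

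Fix $\epsilon=1/100$ and $\theta=0.332$. Since $\theta<1/3$, there is $\psi>\pi/3$ with $1-2\psi/\pi>\theta$. Define

$$\Omega=\{R^{-1}<|\nu|<R,\ |\arg\nu|<\tfrac\pi2-R^{-1}\},\qquad \Omega'=\{\tfrac12<|\nu|<2,\ |\arg\nu|<\psi\},$$

and $J=(R^{-1},R)$. As $R\to\infty$, the harmonic measure of $J$ in $\Omega\setminus J$ tends to $1-2|\arg\nu|/\pi$. We fix $R$ so that it exceeds $\theta$ on $\Omega'$. Constants in this section are uniform for $\lambda\le\lambda_0$.

For an integer $L\ge1$, use the Lévy–Ciesielski expansion

$$B=B^{\rm out}+\sum_{j=-L}^{L-1}\eta_je_j+\sum_I\eta_Ie_I .$$

The terms are as follows.

- The $\eta$'s are independent standard Gaussians.
- The *ramp* $e_j$ vanishes at $0$ and has derivative $1_{[j,j+1]}$.
- The index $I$ runs over the dyadic subintervals of $[-L,L]$ of length $\ell=2^{-n}$, with *level* $n\ge0$. The function $e_I$ is the tent on $I$ of height $\sqrt\ell/2$.
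- The remainder $B^{\rm out}$ is independent of the $\eta$'s and vanishes on $[-L,L]$.

Let $B^L$ be obtained by multiplying every $\eta$ by $\sqrt D$, and set $f_L(\nu)=\mathbb E\,\mathcal Z(B^L)^s$.

**Proposition 6.** *For $0\le D\le2$, the function $f_L$ extends holomorphically to $\Omega'$, where $|f_L|\le e^{CL^{5/4}}$.*

This proposition implies (A). Indeed, $B^L=\sqrt DB$ on $[-L,L]$. The decay of $p_\nu$ and the moment bounds therefore give $|f_L(\nu)-f(\lambda^2\nu^{-3/2})|\le Ce^{-cL^2}$ on $J$. By (f), the series $\sum(f_{L+1}-f_L)$ converges locally uniformly in $\Omega'$, uniformly in $\lambda\le\lambda_0$.

The extensions obtained for different $\lambda$ agree on the positive $g$-axis, so they patch together. Thus $f$ is holomorphic for $|\arg g|<3\psi/2$ and bounded near $0$ in closed subsectors. Since $3\psi/2>\pi/2$, Theorem 1 follows for Brownian data.

### 4.2 Expansion around the stationary measure

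We first multiply by $\sqrt D$ only the ramp coordinates and the coordinates of level at most $n_*$. Our bounds will not depend on $n_*$. Vitali's theorem then allows $n_*\to\infty$.

Put $\gamma=(D-1)/2\in[-\frac12,\frac12]$. In each coordinate,

$$\mathbb E\,\phi(\sqrt D\eta)=\sum_{m\ge0}\mathbb E\,R_m\phi(\eta),\qquad R_m=\frac{\gamma^m}{m!}\partial^{2m}. \tag{8}$$

Gaussian integration by parts represents $R_m$ by the polynomial $\gamma^m\mathrm{He}_{2m}/m!$, which has $L^2$ norm at most $1$. For $m\ge4$ we may instead leave eight derivatives on $\phi$:

$$\mathbb E\,R_m\phi=\mathbb E[q_m\phi^{(8)}],\qquad q_m=\frac{\gamma^m}{m!}\mathrm{He}_{2m-8},\qquad \|q_m\|_2\le Cm^{-4}. \tag{9}$$

Our functions $\phi$ and all their derivatives grow at most exponentially. For $0<D<2$, identity (8) is the Hermite expansion of a ratio of Gaussian densities. By (9) the series converges uniformly in $D$, so (8) also holds at $D=0$ and $D=2$.

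On an interval of length $\ell$, regroup the terms with $m\le3$ as $1+K_1+K_2+K_3$, where

$$K_1=\gamma\big(\partial^2-\tfrac13\beta\sqrt\ell\,\partial\big),\qquad K_2=\tfrac13\gamma\beta\sqrt\ell\,\partial,\qquad K_3=R_2+R_3 .$$

The subtraction in $K_1$ is chosen because

$$\int\big(e_I^2-\tfrac13\sqrt\ell\,e_I\big)\,dy=0. \tag{10}$$

A term of the expansion assigns to each interval either no label or one of the labels $K_1,K_2,K_3,R_4,R_5,\dots$. It assigns to each ramp a label $R_m$ with $m\ge0$.

We use the following terminology.

- A *cell* is the set of all intervals of one level $n$ inside one block $[j,j+1]$.
- A cell is *sparse* if it carries at most $\ell^{-3\epsilon}$ labels $K_1$. Otherwise it is *dense*.
- An interval is *marked* if it has label $K_1$ and lies in a sparse cell.
- A *leaf* is a marked interval containing no other marked interval.

The $K$-labelled intervals then fall into five types, to which we attach exponents.

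| $i$ | Type | $u_i$ | $v_i$ |
|---|---|---|---|
| 1 | leaf | $1/2$ | $1+\epsilon$ |
| 2 | marked, not a leaf | $0$ | $1-2\epsilon$ |
| 3 | $K_1$ in a dense cell | $(1-3\epsilon)/2$ | $1-2\epsilon$ |
| 4 | $K_2$ | $0$ | $1-2\epsilon$ |
| 5 | $K_3$ | $1/2$ | $2-4\epsilon$ |

Our choices of $\epsilon$ and $\theta$ give

$$\delta_1:=\min_i\big(\theta v_i-(1-\theta)u_i\big)>0,\qquad 4\theta(1-2\epsilon)>1. \tag{11}$$

A *class* of terms is specified by all the $R$-labels with their positions, together with the numbers $k_1,\dots,k_5$ of intervals of each type in each cell. Let $T(\nu)$ be the sum of the terms in a class. Write $\bar n=n+1$. Attach radii $r_I=c\,\ell^{-1/2+\epsilon}$ and $r_j=c/L$ to the coordinates, with $c$ small. We shall prove

$$|T|\le C\prod_{\rm cells}\prod_i\big(C\bar n\,\ell^{-u_i}\big)^{k_i}\qquad\text{on }\Omega, \tag{12}$$

$$|T|\le e^{CL^{5/4}}\prod_{\rm cells}\prod_i\big(C\bar n^4\ell^{v_i}\big)^{k_i}\prod_{\text{labels }R_m}\frac{C}{r^8(1+m)^4}\qquad\text{on }J, \tag{13}$$

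where $r$ is the radius of the coordinate carrying the label.

These bounds imply Proposition 6. Apply (f) to each $T$ and sum over classes. On $\Omega'$ the result is at most

$$e^{CL^{5/4}}\,(CL^8)^{2L}\prod_I\big(1+C\ell^{4\theta(1-2\epsilon)}\big)\prod_{\rm cells}\Big(\sum_{k=0}^{2^n}(C\bar n^4\ell^{\delta_1})^k\Big)^5 .$$

By (11), each of the last two products is at most $C^L$.

### 4.3 The bound at complex viscosity

Integration by parts gives $T=\mathbb E[\Lambda\,\mathcal Z(B)^s]$, where $\Lambda$ is a polynomial in the $\eta$'s and in $\beta=\lambda/\nu$. By Proposition 5 and linearity, $T$ extends to $\Omega$ with $|T|\le C\|\Lambda\|_2$.

Each $K$-label contributes a factor of mean zero. Its norm is at most $C$ for $K_1$ and $K_3$, and at most $C\sqrt\ell$ for $K_2$. Terms with different sets of $K$-labelled intervals are therefore orthogonal. At most $3^k$ terms share a given set of size $k$. It remains to count placements.

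- An interval of type 1, 4 or 5 has at most $\ell^{-1}$ possible positions in its cell.
- The intervals of type 3 in a dense cell have at most $\binom{1/\ell}{k_3}\le(e\,\ell^{-1+3\epsilon})^{k_3}$ placements.
- An interval of type 2 must contain a leaf. In a block with $p$ given leaves, the number of placements of type 2 is therefore at most

$$\prod_n\binom p{k_2}\le\prod_n\bar n^{2k_2}(1+\bar n^{-2})^p\le e^{2p}\prod_n\bar n^{2k_2}. \tag{14}$$

Taking square roots proves (12).

### 4.4 The bound at real viscosity

Let $N\ge0$ be the least integer such that $\log(\varrho e^{\beta B})$ oscillates by at most $\ell^{1/4}$ on every dyadic interval in $[-L,L]$ of level at least $N$. Appendix B shows that, uniformly for $\nu\in J$,

$$\mathbb P(N>n)\le CL\,e^{-c2^{n/2}}\qquad\text{when }2^n\ge CL^{4/3}. \tag{15}$$

Fix $B$ and the noise, and write $\mathcal Z=\mathcal Z(B)$. Let $\Pi$ be the probability measure $\varrho e^{\beta B}dy/\mathcal Z$. For $I\subset[j,j+1]$ put $\Pi_j(I)=\Pi(I)/\Pi([j,j+1])$.

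Consider complex shifts $\zeta=\sum\zeta_je_j+\sum\zeta_Ie_I$ in the polydisc $|\zeta_j|\le r_j$, $|\zeta_I|\le r_I$. If $c$ is small, then $|\beta\zeta|\le1/10$ everywhere, so $|\mathcal Z(B+\zeta)/\mathcal Z-1|\le1/5$. Moreover, $\zeta$ oscillates by at most $C\ell^\epsilon$ on a dyadic interval of length $\ell$.

**Leaves.** Put $\tilde\varrho=\varrho e^{\beta(B+\zeta)}$ and

$$A_I=\beta\int e_I\tilde\varrho,\qquad A_I'=\beta^2\int\big(e_I^2-\tfrac13\sqrt\ell\,e_I\big)\tilde\varrho .$$

Using (10) for the second quantity, we get

$$|A_I|\le C\sqrt\ell\,\Pi(I)\mathcal Z,\qquad |A_I'|\le C\ell\,o_n\,\Pi(I)\mathcal Z,$$

where $o_n=\ell^\epsilon$ for $n\ge N$ and $o_n=1$ otherwise.

The leaves have disjoint interiors. Applying their operators $K_1$ to $\mathcal Z(B+\zeta)^s$ therefore gives

$$\prod_{\text{leaves }I}\gamma\big(A_I^2\partial_z^2+A_I'\partial_z\big)\,z^s\Big|_{z=\mathcal Z(B+\zeta)} . \tag{16}$$

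At this point $|\partial_z^dz^s|\le C^{d+1}d!\,\mathcal Z^{\operatorname{Re}s-d}$. To split the factorial among the cells, give each cell the weight $\omega=\Pi([j,j+1])/(2\bar n^2)$. These weights sum to less than $1$. If a cell supplies $d'\le2k_1$ of the $d$ derivatives, the multinomial theorem gives

$$d!\le\prod_{\rm cells}d'!\,\omega^{-d'}\le\prod_{\rm cells}(2k_1/\omega)^{d'}.$$

Hence, uniformly on the polydisc, (16) is bounded by

$$C\mathcal Z^{\operatorname{Re}s}\prod_{\text{leaves }I}C\bar n^4\,\ell\;k_1\Pi_j(I)\,\big[k_1\Pi_j(I)+o_n\big]. \tag{17}$$

For $n\ge2N$, comparison with the ancestor of level $N$ gives $\Pi_j(I)\le C2^{N-n}\le C\sqrt\ell$. Since $k_1\le\ell^{-3\epsilon}$, the bracket in (17) is then at most $C\ell^\epsilon$.

For $n<2N$ the bracket is at most $2\ell^{-3\epsilon}$. Each such cell has at most $\ell^{-3\epsilon}$ leaves. Replacing all these brackets by $C\ell^\epsilon$ therefore costs a total factor of at most $\exp(CL2^{N/10})$.

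Finally, the sum of $\prod k_1\Pi_j(I)$ over the $k_1$-subsets of a cell is at most $k_1^{k_1}/k_1!\le e^{k_1}$. The sum of (17) over the positions of the leaves is thus at most

$$C\mathcal Z^{\operatorname{Re}s}\,e^{CL2^{N/10}}\prod_{\rm cells}(C\bar n^4\ell^{1+\epsilon})^{k_1}. \tag{18}$$

**Other marked intervals and $R$-labels.** We bound these by Cauchy's formula on the polydisc. A label $K_1$ costs $C\ell^{1-2\epsilon}$, and its possible positions are counted by (14). For a label $R_m$ with $m\ge4$ we use (9). The eight derivatives cost $Cr^{-8}$, and we set aside the factor $q_m$. A ramp label with $m<4$ costs at most $Cr^{-8}$ directly.

**Types 3, 4 and 5.** Here we must sum over positions before taking absolute values. Fix the marked intervals. In each cell, the sum over the remaining placements is the coefficient of $z_1^{k_3}z_2^{k_4}z_3^{k_5}$ in

$$\prod_{I\text{ unoccupied}}(1+z_1K_1+z_2K_2+z_3K_3). \tag{19}$$

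For $\phi$ holomorphic on a closed disc of radius $r$,

$$\phi(0)+\sum_{d=1}^6\frac{c_d\,\phi^{(d)}(0)}{d!}=\int_0^{2\pi}\phi(re^{ix})\Big(1+2\operatorname{Re}\sum_{d=1}^6c_dr^{-d}e^{-idx}\Big)\frac{dx}{2\pi}.$$

The measure on the right is a probability measure if $\sum|c_d|r^{-d}\le1/2$. This condition holds for every factor of (19) when

$$|z_1|,|z_2|\le c'\ell^{-1+2\epsilon},\qquad |z_3|\le c'\ell^{-2+4\epsilon},$$

with $c'$ small. For such $z$, the whole product (19) is an average over the polydisc, however many factors it has. By Cauchy's formula in $z$, its coefficient costs at most $\prod_{i=3}^5(C\ell^{v_i})^{k_i}$.

**Expectation.** Multiply these costs by (18). Then apply the Cauchy–Schwarz inequality to the factors $q_m$ that were set aside. By (15) and the inequality $CLx-cx^5\le C'L^{5/4}$, used with $x=2^{n/10}$,

$$\big\|\mathcal Z^{\operatorname{Re}s}e^{CL2^{N/10}}\big\|_2\le e^{C''L^{5/4}}.$$

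This proves (13), and with it Proposition 6. ∎

## 5. Droplet initial condition

### 5.1 Continuation of the exact solution

The function (7) is the Fredholm determinant $\det(1-K)$ on $L^2(\mathbb R_+)$, with

$$K(y,y')=\int_{\mathbb R}\frac{\operatorname{Ai}(x-b+y)\operatorname{Ai}(x-b+y')}{1+e^{-g^{2/3}x}}\,dx,\qquad b=vg^{-2/3}.$$

This integral converges in trace norm for $|\arg g|<3\pi/4$ and $v\in\mathbb C$, so $Q$ is holomorphic there. For real $b$, the product formula in (7) remains valid.

Let $0<\delta\le1/100$. By conjugation, it suffices to treat $\alpha:=\frac23\arg g\in[0,\frac\pi3+\delta]$. For $v=\rho e^{i\alpha}$ with $\rho$ real, take absolute values in the product. The inequality $\det(1+X)\le e^{\operatorname{Tr}X}$, valid for self-adjoint trace class $X\ge-1$, gives

$$|Q|\le\exp\int\Big(\big|1+e^{v+g^{2/3}a}\big|^{-1}-1\Big)K_{\rm Ai}(a,a)\,da .$$

With $x=\rho+|g|^{2/3}a$, the bracket is at most $Ce^{-c|x|}$ everywhere and at most $-1/2$ for $x\ge C$. Also $c\sqrt{a_-}\le K_{\rm Ai}(a,a)\le C(1+\sqrt{a_-})$. Hence there is $V$, independent of $\delta$, such that

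$$|Q(g,\rho e^{i\alpha})|\le e^{-c\rho^{3/2}/|g|}\qquad(\rho\ge V,\ |g|\le1). \tag{20}$$

For $g$ in any compact set, the same computation gives this decay as $\rho\to+\infty$, and boundedness as $\rho\to-\infty$. For $|s-1|\le1/4$, the Mellin formula

$$\Gamma(s)\,\mathbb Ee^{-s\tilde H}=(\sqrt{4\pi}\,g)^{-s}\int_{e^{i\alpha}\mathbb R}e^{sv}Q(g,v)\,dv \tag{21}$$

therefore continues its left side holomorphically to $|\arg g|<\frac\pi2+\frac32\delta$.

Let $\chi(v)=-\operatorname{Li}_{5/2}(-e^v)/\sqrt{4\pi}$, continued from $\mathbb R$ to $\mathbb C\setminus\pm i[\pi,\infty)$. The leading term of $\log Q$ in [1] is $-\chi/g$. Appendix C proves the following bound at complex parameters.

**Proposition 7.** *Fix $V$ and $\delta$. Let $\alpha,\vartheta,\kappa\in[0,\frac\pi3+\delta]$ with $|\vartheta-\alpha|\le\frac\pi3-\delta$, and let $\Sigma=(-e^{i\kappa}\mathbb R_+)\cup e^{i\vartheta}\mathbb R_+$. Suppose that $\operatorname{Re}v\le V$ and $\operatorname{dist}(-v,\Sigma)\le1$. Then, uniformly for small $|g|$,*

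$$|Q(g,v)|\le C\,\big|e^{-\chi(v)/g}\big| .$$

### 5.2 Choice of contour

Enlarge $V$ if necessary, and then take $\delta$ small. In (21), replace the line by the following contour:

1. Follow $v=i+xe^{2i\delta}$ from $x=-\infty$ to its right-hand intersection $v_0$ with $|v|=V$.
2. Follow that circle to $Ve^{i\alpha}$.
3. Continue radially to infinity.

The deformation at $-\infty$ is justified by Proposition 7, with $\vartheta$ between $2\delta$ and $\alpha$. On the first two pieces we use the proposition with $\vartheta=2\delta$, taking $\kappa=2\delta$ on the line and $\kappa=\arg v$ on the arc. On the last piece we use (20).

*The line, for $x<-1/(4\delta)$.* Here $|\chi|\le Ce^{-1/(5\delta)}$, with an absolute constant.

*The rest of the line.* Here $\operatorname{Im}v\in[\frac12,\frac32]$. We have

$$\chi(v)=\frac1\pi\int_0^\infty\sqrt y\,\log(1+e^{v-y})\,dy,\qquad \log(1+z)=\int_0^1\frac{du}{z^{-1}+u}.$$

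These formulas show that $c_V\le\arg\chi\le3/2$ for some $c_V>0$. Thus $\operatorname{Re}(\chi/g)\ge0$ when $\delta$ is small.

*The arc.* The Sommerfeld expansion $\chi(v)=\frac4{15\pi}v^{5/2}(1+O(V^{-2}))$ gives

$$\arg(\chi/g)=\tfrac52\arg v-\tfrac32\alpha+O(V^{-2}).$$

Here $\arg v$ lies between $\arg v_0\in[\frac1{2V},\frac2V]$ and $\alpha$. Checking the two endpoints shows again that $\operatorname{Re}(\chi/g)\ge0$.

Altogether, for $|s-1|\le1/4$ and small $|g|$,

$$|\mathbb Ee^{-s\tilde H}|\le C_\delta\,|g|^{-2}\exp\big(Ce^{-1/(5\delta)}/|g|\big). \tag{22}$$

To reach all $s$, expand in powers of $s-1$. On an annular sector $r/4<|g|<4r$, $|\arg g|<\frac\pi2+\frac32\delta$, the $n$-th coefficient is at most $4^nM$, where $M\ge1$ bounds (22). At real $g$ it is at most $C_AA^{-n}$ for every $A$, by the moment bounds.

By (f), the series converges for every $s$ on $r/2\le|g|\le2r$, $|\arg g|\le\frac\pi2+\delta$. Its sum is at most $C_{s,\delta}M$. The same argument gives holomorphy at larger $|g|$. Since $e^{-1/(5\delta)}=o(\delta)$, property (A) holds. This completes the proof of Theorem 1. ∎

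## 6. Conclusions

For droplet data and for Brownian data with $0\le D\le2$, the short time series determines the one-point law of the KPZ equation at every time through (3). It therefore also determines the long time limit laws. For stationary data, the correlation functions (4) are recovered in the same way.

Our theorems concern fixed $s$, and not the large deviation scaling $s\sim t^{-1/2}$. We have not proved that the series diverge, nor located the singularities of their Borel transforms. The similarities with periodic TASEP noted in [1] suggest looking for these singularities in its relaxation spectrum.

## Appendix A. Proof of Lemma 4

Consider the region $r/16<|g|<r$, $0<\arg g<\frac\pi2+\delta$, which is a rectangle in the variable $\log g$. Its real side has harmonic measure at least $c\delta$ from each point with $r/8\le|g|\le r/4$ and $\arg g\le\frac\pi2+\frac\delta2$. Fix $\delta$ so small that the resulting gain in (f) exceeds the growth allowed by (A). Treating the lower half-plane in the same way, we obtain for small $r$

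$$|f-f_r|\le Ce^{-c/r}\qquad\text{when }\tfrac r8\le|g|\le\tfrac r4,\ |\arg g|\le\tfrac\pi2+\tfrac\delta2. \tag{23}$$

Let $r_j=2^{-j}r_0$, $d_0=f_{r_0}$ and $d_j=f_{r_j}-f_{r_{j-1}}$. By (G), and by (f) in a slit disc, $|d_j|\le Ce^{-c/r_j}$ on $|g|\le r_j/2$. Let $a_k$ be the sum over $j$ of the $k$-th Taylor coefficients of the $d_j$. Write $T_n$ for the Taylor polynomial of degree less than $n$.

Given a small $g$ in the sector, choose $p$ with $r_p/8\le|g|\le r_p/4$. Then

$$f-\sum_{k<n}a_kg^k=(f-f_{r_p})+\sum_{j\le p}(d_j-T_nd_j)-\sum_{j>p}T_nd_j .$$

By (23) and Cauchy's estimates, the right side is at most

$$C\sum_je^{-c/r_j}(8|g|/r_j)^n\le C^{n+1}n!\,|g|^n .$$

For $|g|$ between a fixed small number and $R$, inequality (2) follows from the bound $|a_k|\le C^{k+1}k!$ by enlarging the constant. ∎

## Appendix B. Proof of the oscillation estimate (15)

We compare with stationary solutions, as is done for last passage percolation in [20]. Let $G(x,y)$ be the propagator from $(x,0)$ to $(y,\nu)$. By time reversal, $\varrho$ has the law of $G(0,\cdot)$. With an independent Brownian motion $B'$, set

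$$Z^w(y)=\int e^{\beta B'(x)+wx}G(x,y)\,dx .$$

Take $w=\ell^{-1/2}$. Let $q$ be the fraction of $Z^w(0)$ that comes from $x<0$. Let $q'$ be the fraction of $Z^{-w}(\ell)$ that comes from $x>0$. Total positivity gives, for $0\le y\le\ell$,

$$(1-q')\frac{Z^{-w}(y)}{Z^{-w}(0)}\le\frac{G(0,y)}{G(0,0)}\le\frac1{1-q}\,\frac{Z^w(y)}{Z^w(0)} .$$

Bound the denominator of $q$ from below by its part over $x\in[1,2]$. By (b), this gives $\mathbb Eq\le Ce^{-w}$. The same argument gives $\mathbb Eq'\le Ce^{-w}$. By (c), the logarithms of the two ratios of $Z^{\pm w}$ have the law of $\beta B(y)\pm wy$.

It follows that $\log Y_\beta(0,\cdot,\nu)$ oscillates by at most $\ell^{1/4}/3$ on $[0,\ell]$, except with probability $Ce^{-c\ell^{-1/2}}$. By stationarity this holds on every interval of length $\ell$. The same estimate holds for $\beta B$. On such an interval in $[-L,L]$, the oscillation of $\log p_\nu$ is at most $CL\ell$, which is below $\ell^{1/4}/3$ when $\ell^{-1}\ge CL^{4/3}$. A union bound over intervals and levels gives (15). ∎

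## Appendix C. Proof of Proposition 7

We use the Riemann–Hilbert representation of the Airy determinant, as in [21].

**Real parameters.** Take $g>0$, $v\in\mathbb R$ and $\vartheta=\kappa=0$. Put

$$w(z)=(1+e^{v+z})^{-1},\qquad n(\zeta)=1-w(g^{2/3}\zeta),\qquad \Theta=\frac{2z^{3/2}}{3g}.$$

Let $\mathbf F=(1-K_{\rm Ai}n)^{-1}(\operatorname{Ai},\operatorname{Ai}')^T$, and define

$$\mathsf Y(\zeta)=1+\int_{\mathbb R}\frac{\mathbf F(y)\,(\operatorname{Ai}'(y),-\operatorname{Ai}(y))\,n(y)}{\zeta-y}\,dy .$$

Let $\mathsf A(\zeta)$ be the Wronskian matrix of $\operatorname{Ai}$ and $\frac12(\pm\operatorname{Ai}+i\operatorname{Bi})$, for $\pm\operatorname{Im}\zeta>0$. With $\sigma_3=\operatorname{diag}(1,-1)$, the matrix

$$2\sqrt\pi\,g^{-\sigma_3/6}(\mathsf{YA})(zg^{-2/3})$$

has jump $\left(\begin{smallmatrix}1&w\\0&1\end{smallmatrix}\right)$ on $\mathbb R$.

Open lenses along $\Sigma_+=e^{5\pi i/6}\mathbb R_+$ and $\Sigma_-=-i\mathbb R_+$. That is, multiply on the right by $\left(\begin{smallmatrix}1&0\\\mp w^{-1}&1\end{smallmatrix}\right)$ between $\Sigma_\pm$ and the negative axis. Call the result $\Psi$, and let $\Psi_0$ be the same matrix for $w\equiv1$. Airy asymptotics give

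$$\Psi_0=z^{-\sigma_3/4}\,\mathsf M\,\big(1+O(gz^{-3/2})\big)\,e^{-\Theta\sigma_3},\qquad \mathsf M=\begin{pmatrix}1&i\\-1&i\end{pmatrix}.$$

The identity $(\partial_x+\partial_y)K_{\rm Ai}=-\operatorname{Ai}\otimes\operatorname{Ai}$ gives

$$g\,\partial_v\log Q=\lim_{z\to\infty}z\,(\Psi\Psi_0^{-1})_{12}.$$

Define

$$U(z)=\frac{\sqrt z}{2\pi}\int_{e^{i\kappa}\mathbb R_+}\frac{\log w(-x)}{\sqrt x\,(x+z)}\,dx,\qquad \mathsf N=\begin{pmatrix}1&0\\\chi'(v)&1\end{pmatrix}z^{-\sigma_3/4}\,\mathsf M\,e^{-U\sigma_3},$$

with cuts along $-e^{i\kappa}\mathbb R_+$. On the cut $U_++U_-=\log w$, and at infinity $\sqrt z\,U\to-\chi'(v)$. The matrix $\mathsf E=\mathsf Nw^{\sigma_3/2}\mathsf M^{-1}z^{\sigma_3/4}$ is holomorphic in $|z|\le1/4$.

Set $\mathsf R=\Psi e^{\Theta\sigma_3}\mathsf N^{-1}$ outside this disc, and $\mathsf R=\Psi(\mathsf E\Psi_0w^{-\sigma_3/2})^{-1}$ inside. Its only jumps are

$$\mathsf E\big[\Psi_0e^{\Theta\sigma_3}\mathsf M^{-1}z^{\sigma_3/4}\big]\mathsf E^{-1},\qquad \mathsf N\begin{pmatrix}1&we^{-2\Theta}\\0&1\end{pmatrix}\mathsf N^{-1},\qquad \mathsf N\begin{pmatrix}1&0\\w^{-1}e^{2\Theta}&1\end{pmatrix}\mathsf N^{-1}. \tag{24}$$

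They lie respectively on the circle, and on the parts of $e^{i\vartheta}\mathbb R_+$ and of $\Sigma_\pm$ outside it. Writing $\mathsf R=1+\mathsf R_1/z+\cdots$, we obtain

$$g\,\partial_v\log Q=-\chi'(v)+(\mathsf R_1)_{12}. \tag{25}$$

**Complex parameters.** The jumps (24) make sense for all the parameters of the proposition, for two reasons.

- The poles $-v+(2k+1)\pi i$ of $w$ lie at distance at least $\pi\cos(\frac\pi3+\delta)-1>\frac12$ from $\Sigma$.
- In the variable $zg^{-2/3}$, the three rays have arguments in compact subsets of $(-\frac\pi3,\frac\pi3)$, $(\frac\pi3,\pi)$ and $(-\pi,-\frac\pi3)$.

The exponentials in (24) are therefore at most $e^{-c|z|^{3/2}/|g|}$, and the bracket in (24) is $1+O(g)$. Choose the branch of $\log w$ that vanishes at the far end of the cut. Then $U=O(e^v)$ on the rays and $\mathsf E=1+O(e^v)$ on the circle. Also $|w^{\pm1}-1|\le C|e^v|e^{|z|}$ on the rays where these factors occur.

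Thus the jumps are $1+O(g)$ in $L^1\cap L^\infty$, and they differ from the jumps for $w\equiv1$ by $O(ge^v)$. For small $|g|$, the small-norm theory gives a solution $\mathsf R$ that is holomorphic in $(g,v)$. When $w\equiv1$ we have $(\mathsf R_1)_{12}=0$. Hence $(\mathsf R_1)_{12}=O(ge^v)$ in general.

Now consider

$$\exp\Big(-\frac{\chi(v)}g+\frac1g\int_{-\infty e^{i\vartheta}}^v(\mathsf R_1)_{12}\,dv'\Big). \tag{26}$$

The path follows $-\Sigma$ and then a segment of length at most $1$. The estimates above apply along it, with $V+1$ in place of $V$. The expression (26) is holomorphic in $(g,v)$, and by Cauchy's theorem it is locally independent of $\vartheta$ and $\kappa$. By (25), it equals $Q$ at real parameters. The parameter set is connected, so it equals $Q$ throughout. The second term in its exponent is bounded, which proves the proposition. ∎
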